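# Iterative regularization without uniform convexity of the penalty term—theory and application to ℓ¹, TV and entropy regularization

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the iteration of Boţ and Hein for linear ill-posed equations between arbitrary Banach spaces, stopped by the discrepancy principle. Uniform convexity of the convex penalty $P$ is replaced by the requirement that $(\partial P)^{-1}$ be a continuous map on the whole dual space. For step sizes of Armijo–Wolfe type we prove termination, weak subsequential convergence and an error estimate whose constant does not depend on $P$. Convergence holds in norm if $P$ is finite, or strictly convex with the Kadec property. In reflexive spaces, continuity of a single-valued, everywhere defined $(\partial P)^{-1}$ is also necessary for norm convergence on all problems with all such step sizes. Under a coercivity condition, the quadratic term added to an $\ell^1$- or TV-penalty may be sent to zero at any speed as the noise vanishes. Finally, we determine which monotone step-size bounds make exact line search a regularization method for all $s$-convex penalties and all data spaces.

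## 1. Introduction

Let $A:\mathcal X\to\mathcal Y$ be a bounded linear operator between real Banach spaces, with adjoint $A^\star$. We want to solve

$$Ax=y \tag{1}$$

from data $y^\delta$ with $\|y^\delta-y\|\le\delta$. Prior information is expressed by a proper, convex and lower semicontinuous penalty $P:\mathcal X\to\mathbb R\cup\{+\infty\}$.

Tikhonov regularization accepts very general penalties, but it has to be solved for many values of its parameter. Extending [13, 21], Boţ and Hein [6] proposed an iterative alternative. From $x_0^*\in\mathcal X^*$ it computes

$$x_n:=G(x_n^*),\qquad r_n:=Ax_n-y^\delta,\qquad x_{n+1}^*:=x_n^*-t_nA^\star\ell_n. \tag{2}$$

The ingredients are the following.

- $G:=(\partial P)^{-1}$ maps $x^*$ to the minimizer of $P-\langle x^*,\cdot\rangle$.
- $\ell_n\in\mathcal Y^*$ is any functional with $\|\ell_n\|=1$ and $\langle\ell_n,r_n\rangle=\|r_n\|$.
- $t_n>0$ is the step size. In the notation of [6], $t_n\ell_n=\mu_nJ_p(r_n)$.
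- For a fixed $\tau>1$, the iteration stops at the first index $N$ with $\|r_N\|\le\tau\delta$.

The main result of [6], theorem 5.3, states that $x_N$ converges as $\delta\to0$. It assumes that $\mathcal X$ is reflexive, $\mathcal Y$ is uniformly smooth, $P$ is $s$-convex (uniformly convex of power type $s$), and the limit is an interior point of $\operatorname{dom}P$. Jin and Wang [16] removed the interior condition, and Real and Jin [20] admitted general data spaces. Subspace accelerations were studied in [12]. Rates for Hilbert data spaces were proved in [14, 15]. All these works keep a power-type convexity assumption on $P$.

Beyond that assumption, there is an analysis of (2) for the entropy with Hilbert data [7]. General convex penalties have been treated by other methods. These include the implicit augmented Lagrangian method [10] and primal–dual methods in Hilbert spaces, whose error estimates rest on a source condition [17, 18].

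This paper removes uniform convexity from the theory of (2). Throughout, (1) is assumed to have a solution in $\operatorname{dom}P$.

1. If $G:\mathcal X^*\to\mathcal X$ is continuous, then (2) is a regularization method for all step sizes of Armijo–Wolfe type (theorems 5.1 and 5.2). Convergence is weak and subsequential in general. It holds in norm if $P$ is finite, or strictly convex with the Kadec property. The step size of [6, algorithm 4.1] is included.
2. In reflexive spaces, norm convergence fails for some problem and some admissible steps whenever $G$ is a discontinuous map on $\mathcal X^*$ (theorem 5.3).
3. Our error estimate contains no modulus of convexity. Hence, for $P_0+\frac1{2\beta}\|\cdot\|^2$ on a Hilbert space and under a coercivity condition, *any* choice $\beta\to\infty$ as $\delta\to0$ leads to $P_0$-minimal solutions, in the sense of weak subsequential convergence (theorem 7.1).
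4. Whether exact line search regularizes was left open in [6, section 6]. For $s$-convex penalties it does, and the step-size bound may even grow as the residual decreases. Theorem 6.1 gives the exact admissible growth over the class of all Banach data spaces.

The proofs in [6, 16] compare the noisy iteration with the exact one. We avoid that comparison and bound the total step length $\sum t_n$ directly. The idea of playing the error off against the total step length comes from greedy approximation [8, 23].

Sections 2 and 3 contain the motivation and the convex analysis. The algorithm is specified in section 4 and analysed in section 5. Section 6 treats exact line search, and section 7 gives applications.

## 2. Motivation—what Tikhonov regularization needs

The convergence proof for Tikhonov regularization uses two properties of the regularized solutions. Their residuals vanish, and their penalty values are asymptotically no larger than that of the exact solution. The rest is the following standard lemma.

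**Lemma 2.1.** *Let $\Phi:\mathcal X\to[0,+\infty]$ be convex and lower semicontinuous. Assume that all sets $\{x:\Phi(x)+\|Ax\|\le b\}$ are weakly compact and that $m:=\inf\{\Phi(x):Ax=y\}<\infty$. Then the set $S_\Phi$ of minimizers is nonempty, and the following hold.*

*(i) If $\|Az_k-y\|\to0$ and $\limsup\Phi(z_k)\le m$, then $\Phi(z_k)\to m$, and every subsequence of $(z_k)$ has a further subsequence converging weakly to a point of $S_\Phi$.*

*(ii) $\inf_x\{\Phi(x)+R\|Ax-y\|\}\to m$ as $R\to\infty$.*

**Proof.** In (i), weakly convergent subsequences exist by the Eberlein–Šmulian theorem. Any limit $z$ solves (1), so $m\le\Phi(z)\le\liminf\Phi(z_k)$ along the subsequence. This proves (i). Applied to a minimizing sequence, it also gives $S_\Phi\neq\emptyset$.

The infimum in (ii) is nondecreasing in $R$ and at most $m$. Let $z_k$ attain it up to $1/k$ for $R=k$. Then (i) applies, and the infimum is at least $\Phi(z_k)-1/k\to m$. □

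No modulus of convexity occurs here. This raises three questions about (2).

(1) Do the stopped iterates satisfy the hypotheses of lemma 2.1(i) without such a modulus?

(2) How can the step size be chosen when there is no convexity constant?

(3) Which property of $P$ is indispensable?

## 3. Tools from convex analysis

Let $P^*$ denote the conjugate of $P$. Our assumptions are as follows.

**(A1)** $G=(\partial P)^{-1}$ is single-valued, defined on all of $\mathcal X^*$, and norm-to-norm continuous.

**(A2)** Equation (1) has a solution in $\operatorname{dom}P$.

We write the Bregman distance as

$$D(z,x^*):=P(z)+P^*(x^*)-\langle x^*,z\rangle=P(z)-P(x)-\langle x^*,z-x\rangle,\qquad x=G(x^*).$$

It is nonnegative and vanishes only for $z=G(x^*)$. We say that $P$ has the *Kadec property* at $x\in\operatorname{dom}P$ if $z_k\rightharpoonup x$ and $P(z_k)\to P(x)$ imply $\|z_k-x\|\to0$.

The next lemma collects classical facts (compare [3, 5]).

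**Lemma 3.1.** *Assume (A1).*

*(i) $P^*$ is finite and Fréchet differentiable, with derivative $G$.*

*(ii) For every $x^*$, the sublevel sets of $D(\cdot,x^*)$ are weakly compact.*

*(iii) $P$ has the Kadec property at every point where $\partial P$ is nonempty.*

**Proof.** (i) The supremum defining $P^*(x^*)$ is attained at $G(x^*)$. Therefore

$$0\le P^*(x^*+\eta)-P^*(x^*)-\langle\eta,G(x^*)\rangle\le\langle\eta,G(x^*+\eta)-G(x^*)\rangle=o(\|\eta\|).$$

(ii) Let $K=\{x:D(x,x^*)\le b\}$. For $x\in K$ and $\eta\in\mathcal X^*$, the Young–Fenchel inequality gives

$$\langle\eta-x^*,x\rangle\le P^*(\eta)-P^*(x^*)+b.$$

Since $P^*$ is bounded near $x^*$, the set $K$ is bounded. The inequality extends to each $x^{**}$ in the weak* closure of $K$ in $\mathcal X^{**}$. Thus $P^*-x^{**}$ is differentiable and bounded below, and Ekeland's principle [19] yields $\inf_\eta\|G(\eta)-x^{**}\|=0$. Hence $x^{**}\in\mathcal X$, and the closed convex set $K$ is weakly compact.

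(iii) Let $x=G(x^*)$, $z_k\rightharpoonup x$ and $P(z_k)\to P(x)$. Then $\varepsilon_k:=D(z_k,x^*)\to0$. The Brøndsted–Rockafellar theorem [19] provides $\eta_k$ with $\|\eta_k-x^*\|\le\sqrt{\varepsilon_k}$ and $\|G(\eta_k)-z_k\|\le\sqrt{\varepsilon_k}$. By continuity of $G$, $z_k\to x$. □

**Example 3.1.** Let $s\ge2$. The functional $P$ is *$s$-convex* if, for some $\kappa>0$,

$$P((1-\lambda)x+\lambda z)+\kappa\lambda(1-\lambda)\|x-z\|^s\le(1-\lambda)P(x)+\lambda P(z)$$

for all $x,z$ and $\lambda\in(0,1)$. Then (A1) holds [27, corollary 3.5.11], and

$$D(z,x^*)\ge\kappa\|z-G(x^*)\|^s. \tag{3}$$

**Example 3.2.** Let $\mathcal X$ be reflexive, with a strictly convex norm that has the Kadec property. Every reflexive space has such an equivalent norm [24]. Let $P=P_0+\alpha\|\cdot\|^q$, where $\alpha>0$, $q>1$, and $P_0$ is any proper, convex and lower semicontinuous functional.

Then $P$ is strictly convex and grows superlinearly, so $G$ is a map on $\mathcal X^*$. It has the Kadec property on its domain, because weak convergence together with convergence of $P$ forces both summands to converge. If $\eta_k\to\eta$, then $(G(\eta_k))$ is a bounded minimizing sequence for $P-\eta$. It converges weakly to $G(\eta)$ with convergent $P$-values, hence in norm. So (A1) holds.

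If $\mathcal X$ is not superreflexive, no finite $P$ is uniformly convex, even on a ball [4]. Thus (A1) is more than a local form of $s$-convexity.

## 4. Step sizes and the algorithm

Assume (A1) and (A2), and suppose that $\|r_n\|>\tau\delta$. Put

$$\phi_n^*:=A^\star\ell_n,\qquad\rho_n:=\|r_n\|-\delta>0,$$

$$F_n(t):=P^*(x_n^*)-P^*(x_n^*-t\phi_n^*)-t\big(\langle\ell_n,y^\delta\rangle+\delta\big).$$

Up to sign, scaling and a constant, this is the function $f_n$ of [6]. It is concave, $F_n(0)=0$, and

$$F_n'(t)=\rho_n-\langle\phi_n^*,x_n-G(x_n^*-t\phi_n^*)\rangle. \tag{4}$$

For a solution $z\in\operatorname{dom}P$ of (1), set $\Delta_n:=D(z,x_n^*)$. Then

$$\Delta_n-\Delta_{n+1}=F_n(t_n)+t_n\big(\delta+\langle\ell_n,y^\delta-y\rangle\big)\ge F_n(t_n). \tag{5}$$

We impose conditions on $F_n$ in the manner of Armijo [2] and Wolfe [25].

**Algorithm 4.1.**

*(S0) Fix $x_0^*\in\mathcal X^*$, $\tau>1$, $\theta\in(0,1)$ and a nondecreasing function $h:(0,\infty)\to(0,\infty)$. Set $n:=0$.*

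*(S1) Compute $x_n$ and $r_n$. If $\|r_n\|\le\tau\delta$, set $N:=n$ and stop.*

*(S2) Choose $\ell_n$, and choose any $t_n>0$ such that*

$$\text{(T1)}\quad F_n(t_n)\ge\theta t_n\rho_n,\qquad\qquad\text{(T2)}\quad t_n\ge h(\|r_n\|)\ \text{ or }\ F_n'(2t_n)\le\theta\rho_n.$$

*(S3) Set $x_{n+1}^*:=x_n^*-t_n\phi_n^*$, increase $n$ by one and return to (S1).*

**Remark 4.1.** Admissible steps always exist. Start from any trial step that is at least $h(\|r_n\|)$, and halve it until (T1) holds. This ends because $F_n'(0)=\rho_n$. If a halving occurred, concavity gives $F_n'(2t_n)\le F_n(2t_n)/(2t_n)<\theta\rho_n$, so (T2) holds. Each trial requires one evaluation of $G$ and $P$, and none of $A$. No constant of $P$ or $A$ has to be known.

**Remark 4.2.** Let $P$ be $s$-convex and $1/s+1/s^*=1$. Taking conjugates in (3) gives

$$F_n(t)\ge t\rho_n-\frac{(s\kappa)^{1-s^*}}{s^*}\big(t\|\phi_n^*\|\big)^{s^*}.$$

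Here $\phi_n^*\ne0$, since $\langle\phi_n^*,x_n-z\rangle\ge\rho_n$. Consequently

$$F_n(t)\ge\frac{t\rho_n}{s}\qquad\text{for }0\le t\le\hat t_n:=\frac{s\kappa\rho_n^{s-1}}{\|\phi_n^*\|^s}. \tag{6}$$

Moreover, $\hat t_n\ge C_0\|r_n\|^{s-1}$ with $C_0:=s\kappa(1-1/\tau)^{s-1}\|A\|^{-s}$. The step of [6, algorithm 4.1] is $t_n=\min\{\hat t_n,\bar\mu\|r_n\|^{s-1}\}$ with $\bar\mu\in(0,\infty]$. It is therefore admissible with $\theta=1/s$ and $h(r)=\min\{C_0,\bar\mu\}r^{s-1}$.

From now on, let

$$c:=\theta\,\frac{\tau-1}{\tau+1}\in(0,1).$$

**Lemma 4.1.** *Assume (A1), (A2) and $\delta>0$. Then algorithm 4.1 stops after finitely many steps, and for $n<N$*

$$\Delta_n-\Delta_{n+1}\ge c\,t_n\max\{\delta,\|Ax_n-y\|\}. \tag{7}$$

**Proof.** Before stopping we have $\rho_n>(\tau-1)\delta$. Hence both $\delta$ and $\|Ax_n-y\|$ are at most $\rho_n+2\delta\le\frac{\tau+1}{\tau-1}\rho_n$. Now (5) and (T1) give (7).

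Suppose that the algorithm never stops. By (7), $\sum t_n<\infty$. Thus $t_n\to0$, and $x_n^*$ converges in norm. For large $n$ we have $t_n<h(\tau\delta)$, so the second alternative in (T2) holds. By (4),

$$(1-\theta)(\tau-1)\delta\le\|A\|\,\|G(x_n^*)-G(x_n^*-2t_n\phi_n^*)\|.$$

Both arguments of $G$ have the same limit, which contradicts (A1). □

## 5. Convergence results

Put $Q:=D(\cdot,x_0^*)$, and let $S$ be the set of solutions of (1) that minimize $Q$. For a solution $z\in\operatorname{dom}P$ and $R>0$, define

$$d_z(R):=Q(z)-\inf_x\{Q(x)+R\|Ax-y\|\}\ge0.$$

Functions of this kind are familiar from variational source conditions [9]. Lemmas 2.1 and 3.1(ii) show that $S\ne\emptyset$ and

$$d_{x^\dagger}(R)\to0\quad\text{as }R\to\infty,\qquad x^\dagger\in S. \tag{8}$$

Let $U_n:=R+\sum_{k<n}t_k$. For arbitrary nonnegative step sizes in (2),

$$\Delta_n+Q(x_n)-Q(z)=\langle x_n^*-x_0^*,x_n-z\rangle=-\sum_{k<n}t_k\langle\ell_k,Ax_n-y\rangle\le(U_n-R)\|Ax_n-y\|. \tag{9}$$

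By the definition of $d_z$,

$$Q(z)-Q(x_n)\le d_z(R)+R\|Ax_n-y\|. \tag{10}$$

Adding (9) and (10) gives

$$\Delta_n\le d_z(R)+U_n\|Ax_n-y\|. \tag{11}$$

**Theorem 5.1.** *Assume (A1), (A2) and $\delta>0$. For every solution $z\in\operatorname{dom}P$ of (1), every run of algorithm 4.1 and every $R>0$,*

$$\max\big\{D(z,x_N^*),\,|Q(x_N)-Q(z)|\big\}\le\frac{4(\tau+1)}{c}\Big(d_z(R)+\delta R+Q(z)^{\frac1{1+c}}(\delta R)^{\frac c{1+c}}\Big). \tag{12}$$

**Proof.** Write $d:=d_z(R)$ and $B:=Q(z)^{1/(1+c)}(\delta R)^{c/(1+c)}$. Note that $\Delta_0=Q(z)$.

*Step 1: decay in terms of the total step length.* Let $n<N$. If $\Delta_n>d$, then (7), (11) and the inequality $1-cu\le(1+u)^{-c}$ for $u\ge0$ give

$$\Delta_{n+1}-d\le(\Delta_n-d)\Big(1-\frac{ct_n}{U_n}\Big)\le(\Delta_n-d)\Big(\frac{U_n}{U_{n+1}}\Big)^c.$$

If $\Delta_n\le d$, then also $\Delta_{n+1}\le d$. By induction,

$$\Delta_n\le d+Q(z)(R/U_n)^c,\qquad n\le N. \tag{13}$$

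*Step 2: no single step is too long.* Let $M_n:=\max\{\delta,\|Ax_n-y\|\}$. By (7) and (11), $ct_nM_n\le\Delta_n\le d+U_nM_n$. Multiplying by $\delta/M_n\le1$ yields

$$c\delta t_n\le d+\delta U_n,\qquad n<N. \tag{14}$$

*Step 3: the total step length.* We claim that

$$\delta U_N\le\frac3c\,(d+\delta R+B). \tag{15}$$

Set $V:=R+B/\delta$. The choice of $B$ ensures $Q(z)(R/V)^c\le B$. If $U_N\le V$, then (15) is clear. Otherwise let $n\ge1$ be the first index with $U_n>V$. Applying (14) to step $n-1$ gives

$$\delta U_n\le\delta V+(d+\delta V)/c.$$

Summing (7) from $n$ to $N-1$ and using (13) gives

$$c\delta(U_N-U_n)\le\Delta_n\le d+B.$$

Since $\delta V=\delta R+B$ and $c<1$, these two bounds imply (15).

*Step 4: conclusion.* The stopping rule gives $\|Ax_N-y\|\le(\tau+1)\delta$. By (9)–(11), both $\Delta_N$ and $|Q(x_N)-Q(z)|$ are at most $d+(\tau+1)\delta U_N$. Inserting (15) proves (12). □

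The regularization property now follows.

**Theorem 5.2.** *Assume (A1) and (A2), and let $x^\dagger\in S$. Let $\delta_k>0$ with $\delta_k\to0$. Let $z_k=G(z_k^*)$ be the final iterate of any run of algorithm 4.1 with data $y^{\delta_k}$, where $x_0^*$, $\tau$ and $\theta$ are fixed.*

*(i) We have $D(x^\dagger,z_k^*)\to0$ and $Q(z_k)\to Q(x^\dagger)$. Every subsequence of $(z_k)$ has a further subsequence converging weakly to a point of $S$.*

*(ii) If $S=\{x^\dagger\}$, then $z_k\rightharpoonup x^\dagger$ and $P(z_k)\to P(x^\dagger)$. If in addition $\partial P(x^\dagger)\ne\emptyset$, or more generally $P$ has the Kadec property at $x^\dagger$, then $\|z_k-x^\dagger\|\to0$.*

*(iii) In each of the following cases, $S=\{x^\dagger\}$ and $\|z_k-x^\dagger\|\to0$:*

- *$P$ is finite, or more generally $x^\dagger\in\operatorname{int}\operatorname{dom}P$;*
- *$P$ is strictly convex and has the Kadec property on its domain;*
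- *$P$ is $s$-convex.*

**Proof.** (i) In (12), take $z=x^\dagger$. Let first $k\to\infty$ and then $R\to\infty$, and use (8). Since $\|Az_k-y\|\le(\tau+1)\delta_k$, lemma 2.1(i) gives the last assertion.

(ii) This follows from (i) and lemma 3.1(iii), because $P-Q$ is continuous and affine.

(iii) The second case follows from (ii). The third follows from (i) and (3).

In the first case, $P$ is subdifferentiable near $x^\dagger$, so only uniqueness remains to be shown. Suppose that $S$ contains $z\ne x^\dagger$. Then $P$ is affine on $[x^\dagger,z]$, and some inner point $w$ of this segment has a subgradient $\eta$. The functional $P-\eta$ is affine on the segment and minimal at $w$, so it is constant there. This contradicts the single-valuedness of $G$. □

For exact data, we call $P$ *locally uniformly convex* at $x$ if $P(x)+P(w_k)-2P(\frac{x+w_k}2)\to0$ implies $w_k\to x$. Every $s$-convex functional has this property on its domain.

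**Corollary 5.1.** *Assume (A1), (A2) and $\delta=0$, and let $x^\dagger\in S$. Either algorithm 4.1 stops with $x_N=x^\dagger$, or $D(x^\dagger,x_n^*)$ decreases to zero. In the second case, the conclusions of theorem 5.2 hold for the first iterates with $\|r_n\|\le\varepsilon_k$, for any positive $\varepsilon_k\to0$. If $P$ is locally uniformly convex at $x^\dagger$, the whole sequence converges to $x^\dagger$ in norm.*

**Proof.** If $Ax_N=y$, then (9) with $z=x^\dagger$ gives $\Delta_N=0$, so $x_N=x^\dagger$.

Otherwise, fix $\delta'>0$ and follow the run until $\|r_n\|\le\tau\delta'$. Up to that index, $\rho_n=\|Ax_n-y\|>\tau\delta'$. Hence the proofs of lemma 4.1 and theorems 5.1 and 5.2 apply with $\delta'$ in place of $\delta$. As $\Delta_n$ is monotone, $\Delta_n\to0$.

Finally, the subgradient inequality at $x_n$ gives $P(x^\dagger)+P(x_n)-2P(\frac{x^\dagger+x_n}2)\le\Delta_n$, which proves the last claim. □

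We next show that continuity of $G$ cannot be dropped.

**Theorem 5.3.** *Let $\mathcal X$ be reflexive, and let $G$ be single-valued and defined on all of $\mathcal X^*$, but not continuous. Then there are a compact operator $A:\mathcal X\to\ell^2$ and $y$, $x_0^*$, $\theta$, $h$ such that:*

- *$S=\{x^\dagger\}$ and $\partial P(x^\dagger)\ne\emptyset$;*
- *for every $\tau>1$, there are runs of algorithm 4.1 with $\delta_k\to0$ whose final iterates stay at a positive distance from $x^\dagger$.*

**Proof.** Choose $\eta_k\to\xi$ such that $z_k:=G(\eta_k)$ and $x^\dagger:=G(\xi)$ satisfy $\|z_k-x^\dagger\|\ge\varepsilon>0$. The functional $P^*$ is finite, hence locally Lipschitz. So $(z_k)$ is a bounded minimizing sequence for $P-\xi$, and $z_k\rightharpoonup x^\dagger$.

Put $x_0^*:=\eta_1$ and $g:=x_0^*-\xi$, and set

$$\Delta_0:=D(x^\dagger,x_0^*)>0,\qquad\rho:=\langle g,x_0-x^\dagger\rangle=\Delta_0+D(x_0,\xi).$$

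Take $\theta:=\Delta_0/(2\rho)$ and $h\equiv1/2$. Decompose

$$\eta_k-\xi=\alpha_kg+\zeta_k,\qquad\langle\zeta_k,x_0-x^\dagger\rangle=0.$$

Then $\alpha_k\to0$ and $\zeta_k\to0$. Passing to a subsequence, we may assume $|\alpha_k|\le1/2$ and $\|\zeta_k\|\le4^{-k}$. With the unit vectors $e_k$ of $\ell^2$, define

$$Ax:=\langle g,x\rangle e_0+\sum_{k\ge1}2^k\langle\zeta_k,x\rangle e_k,\qquad y:=Ax^\dagger.$$

This operator is compact. Every solution $x$ of (1) satisfies $Q(x)-Q(x^\dagger)=D(x,\xi)$, so $S=\{x^\dagger\}$.

Now let

$$\mu_k:=\frac{1-\alpha_k}{\rho},\qquad y_k:=y+\frac{2^{-k}}{\mu_k}e_k,\qquad\delta_k:=\|y_k-y\|+\|Az_k-y_k\|.$$

Compactness of $A$ gives $\delta_k\to0$. For the data $y_k$ we have $r_0=\rho e_0-2^{-k}\mu_k^{-1}e_k$, and therefore

$$x_0^*-\mu_kA^\star r_0=\xi+\alpha_kg+\zeta_k=\eta_k.$$

Thus the step $t_0:=\mu_k\|r_0\|$ leads to $x_1=z_k$. As $k\to\infty$, we have $t_0\to1$, $\rho_0\to\rho$, $\ell_0\to e_0$ and

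$$F_0(t_0)\to P^*(x_0^*)-P^*(\xi)-\langle g,x^\dagger\rangle=\Delta_0=2\theta\rho.$$

For large $k$, therefore, the algorithm does not stop at $x_0$, the step satisfies (T1) and (T2), and the algorithm stops at $z_k$. □

Theorems 5.2 and 5.3 combine into a characterization. *Let $P$ be finite on a reflexive space, and let $G$ be a map on $\mathcal X^*$. Then algorithm 4.1 is a norm-convergent regularization method, for all solvable problems (1) and all admissible choices, if and only if $G$ is continuous.*

## 6. On the accelerated scheme

In this section $P$ is $s$-convex, so that $S=\{x^\dagger\}$, and we take $z=x^\dagger$. Let $\bar\mu:(0,\infty)\to(0,\infty]$ be a nonincreasing function.

**Algorithm 6.1.** *Proceed as in algorithm 4.1, but take for $t_n$ any maximizer of $F_n$ subject to $0\le t\le\bar\mu(\|r_n\|)\|r_n\|^{s-1}$.*

For constant $\bar\mu$ and the largest maximizer, this is [6, algorithm 6.1]. When $\bar\mu$ is unbounded, (T1) may fail for every fixed $\theta$. A similar difficulty is known for the dual greedy algorithm [11, 23].

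**Theorem 6.1.** *Fix $s\ge2$ and $\tau>1$, and consider the condition*

$$\int_0^1\frac{dr}{r\,\bar\mu(r)}=\infty. \tag{16}$$

*(i) Assume (16) and (A2), with arbitrary $\mathcal X$, $\mathcal Y$ and any $s$-convex $P$. Then algorithm 6.1 stops for every $\delta>0$, and $\|x_N-x^\dagger\|\to0$ as $\delta\to0$. For $\delta=0$, it stops at $x^\dagger$ or converges to $x^\dagger$.*

*(ii) Suppose that (16) fails. Then there are an injective $A:\ell^2\to\ell^\infty$, a finite $s$-convex $P$, a starting point, and data $y^\delta$ for all $\delta\ge0$, such that the run is unique, stops whenever $\delta>0$, and satisfies $\|x_n-x^\dagger\|\ge1$ throughout.*

Thus constant bounds and $\bar\mu(r)=\log(e+1/r)$ are always safe, while $\log^{1+\varepsilon}(e+1/r)$ with $\varepsilon>0$ is not.

**Proof of (i).** Condition (16) forces $\bar\mu$ to be finite. Let $\delta$ range over a bounded interval. By (5), $\Delta_n$ is nonincreasing. So (3) gives $\|r_n\|\le B_0$, with $B_0$ independent of $n$ and $\delta$.

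Put $C_1:=\min\{C_0,\bar\mu(B_0)\}$. The step $C_1\|r_n\|^{s-1}$ is feasible and at most $\hat t_n$. By (5) and (6), with $C_2:=C_1(1-1/\tau)/s$,

$$\Delta_n-\Delta_{n+1}\ge C_2\|r_n\|^s\ge C_2t_n\psi(\|r_n\|),\qquad\psi(r):=r/\bar\mu(r). \tag{17}$$

Hence the algorithm stops if $\delta>0$, and $r_n\to0$ in an infinite run with $\delta=0$. In view of (3), it suffices to prove the following.

$(\ast)$ For every $\varepsilon>0$ there is $\varepsilon'>0$ such that, for all sufficiently small $\delta\ge0$, $\Delta_n\ge2\varepsilon$ implies $\|Ax_n-y\|\ge\varepsilon'$.

By (8), choose $R$ with $d_{x^\dagger}(R)\le\varepsilon$. If $\Delta_n\ge2\varepsilon$, then (11) gives $\varepsilon\le U_k\|Ax_k-y\|$ for all $k\le n$. For $k<n$ we also have $\|Ax_k-y\|\le2\|r_k\|$. Since $\psi$ is nondecreasing, (17) yields

$$\frac{\Delta_0}{C_2}\ge\sum_{k<n}t_k\,\psi\Big(\frac{\varepsilon}{2U_k}\Big)\ge\int_R^{U_n}\psi\Big(\frac{\varepsilon}{2U}\Big)dU=\frac\varepsilon2\int_{\varepsilon/(2U_n)}^{\varepsilon/(2R)}\frac{dr}{r\bar\mu(r)}.$$

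By (16), $\varepsilon/U_n$ is bounded below by a positive number independent of $n$ and $\delta$. As $\|Ax_n-y\|\ge\varepsilon/U_n$, this proves $(\ast)$. □

**Proof of (ii).** We prescribe a trajectory and then fit a penalty to it, in the spirit of convex interpolation [22].

*Step 1: scalars.* Put $K:=2\tau/(\tau-1)$. Since (16) fails, $\sum_m1/\bar\mu(K2^{-m})<\infty$. Define $L_m$ by

$$\frac1{L_m}:=2^{-m}+2^{s-1}\sum_{k=0}^m\frac{2^{k-m}}{\bar\mu(K2^{-k})}.$$

Then

$$\sum_m\frac1{L_m}<\infty,\qquad L_{m+1}\le2L_m,\qquad L_m\le\min\{2^m,\,2^{1-s}\bar\mu(K2^{-m})\}.$$

Divide the indices $n\ge0$ into consecutive blocks, numbered $m=m_0,m_0+1,\dots$, of lengths $N_m:=\lceil100\cdot2^{ms}/L_m\rceil$. For $n$ in block $m$, set

$$\gamma_n:=2^{-m},\qquad t_n:=L_m\gamma_n^{s-1}.$$

The sequence $(t_n)$ is nonincreasing and bounded by $1$. Choose $m_0$ so large that $\sum_n\gamma_n^s=\sum_mN_m2^{-ms}\le1$. This implies $L_m\ge100$ for $m\ge m_0$. Put $E_n:=1+\sum_{k\ge n}\gamma_k^s\in[1,2]$.

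*Step 2: vectors.* Let the vectors $e_n$ $(n\ge0)$ and $f_m$ $(m\ge m_0)$ together form an orthonormal basis of $\mathcal X=\ell^2$. If $n$ has position $i\in\{0,\dots,N_m-1\}$ in block $m$, put

$$u_n:=\cos\Big(\frac{\pi i}{2N_m}\Big)f_m+\sin\Big(\frac{\pi i}{2N_m}\Big)f_{m+1}.$$

Then $\|u_n-u_{n+1}\|\le\pi/(2N_m)\le t_n\gamma_n/50$. For $k$ in block $m$, the vector $v_k:=(E_ku_k-E_{k+1}u_{k+1})/t_k$ lies in the span of $f_m$ and $f_{m+1}$, and

$$\|v_k\|\le\gamma_k/L_m+\gamma_k/25\le\gamma_k/20.$$

So $v_k$ is orthogonal to $u_j$ unless the block numbers of $k$ and $j$ differ by at most one. Hence

$$|\langle v_k,u_j\rangle|\le\gamma_j/10\qquad\text{for all }k,j.$$

Define

$$w_{jj}:=t_j\gamma_j,\qquad w_{j-1,j}:=t_j\gamma_j-t_{j-1}\langle v_{j-1},u_j\rangle,\qquad w_{j-2,j}:=t_j\gamma_j/2.$$

Entries with a negative index are omitted, and all other $w_{ij}$ are zero. Set

$$\xi_n:=E_nu_n+t_ne_n,\qquad x_j:=u_j+\sum_i\frac{w_{ij}}{t_i}e_i,\qquad a_k:=\frac{\xi_k-\xi_{k+1}}{t_k}.$$

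Then $\|\xi_n\|\le3$, $\|a_k\|\le3$, $\|x_j-u_j\|\le3\gamma_j$ and $\|x_j\|\ge1$. We have

$$\langle a_k,x_j\rangle=\langle v_k,u_j\rangle+(w_{kj}-w_{k+1,j})/t_k.$$

The second term vanishes unless $j-3\le k\le j$. Checking these four cases, with $(t_n)$ nonincreasing, gives

$$0.9\gamma_j\le\langle a_j,x_j\rangle\le1.1\gamma_j,\qquad\langle a_{j-1},x_j\rangle=0,\qquad|\langle a_k,x_j\rangle|\le0.7\gamma_j\quad(k\ne j). \tag{18}$$

*Step 3: the penalty.* For $i\ne j$, let

$$D_{ij}:=(\langle\xi_j,x_j\rangle-E_j)-(\langle\xi_i,x_j\rangle-E_i)=\tfrac12E_i\|u_i-u_j\|^2+w_{jj}-w_{ij}.$$

For $i=j-1$, (18) gives $D_{ij}=E_{j-1}-E_j=\gamma_{j-1}^s$, while $\|x_i-x_j\|\le7\gamma_{j-1}$.

For all other $i$, we have $D_{ij}\ge\frac12(\|u_i-u_j\|^2+\gamma_j^s)$. Moreover, either $\gamma_i\le2\gamma_j$, or $u_i\perp u_j$ and then $\gamma_i\le\|u_i-u_j\|$. Hence $\|x_i-x_j\|\le4\|u_i-u_j\|+9\gamma_j$.

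Since $s\ge2$ and $\|u_i-u_j\|\le2$, there is $b>0$ with $b\|x_i-x_j\|^s\le D_{ij}/2$ for all $i\ne j$. Define

$$p_i(x):=\langle\xi_i,x\rangle-E_i+b\|x-x_i\|^s,\qquad P:=\sup_ip_i.$$

On a Hilbert space $\|\cdot\|^s$ is $s$-convex, so the $p_i$ are $s$-convex with a common constant. Thus $P$ is $s$-convex, and it is bounded on bounded sets.

For $i\ne j$ we have $p_i(x_j)\le p_j(x_j)-\gamma_j^s/4$, and the $p_i$ are equi-Lipschitz on bounded sets. Therefore $P=p_j$ near $x_j$, and

$$\partial P(x_j)=\{\xi_j\}. \tag{19}$$

*Step 4: the run.* Let the coordinates of $Ax\in\ell^\infty$ consist of the numbers $\langle a_k,x\rangle$ and of positive multiples, at most one, of all basis coefficients of $x$. Each basis vector is orthogonal to all but finitely many $x_j$. So the multiples can be chosen such that these extra coordinates of $Ax_j$ have modulus at most $\gamma_j/2$ for every $j$. The operator $A$ is bounded and injective. Take

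$$y=0,\qquad x^\dagger=0,\qquad x_0^*=\xi_0,\qquad y^\delta=-\delta(1,1,\dots).$$

Suppose that $x_n^*=\xi_n$. By (19), the iterate is the vector $x_n$ of step 2. By (18), the coordinate $\langle a_n,x_n\rangle+\delta$ of $r_n$ exceeds the moduli of all other coordinates by at least $0.2\gamma_n$. So $\ell_n$ must be the corresponding coordinate functional, and $\phi_n^*=a_n$.

If the algorithm does not stop, then $\gamma_n/2\le\|r_n\|\le K\gamma_n$. Therefore

$$\bar\mu(\|r_n\|)\|r_n\|^{s-1}\ge2^{1-s}\bar\mu(K\gamma_n)\gamma_n^{s-1}\ge t_n,$$

and $t_n$ is feasible. Furthermore, $F_n'(t)=\langle a_n,G(\xi_n-ta_n)\rangle$, which vanishes at $t_n$ by (18) and (19).

At any other zero $t$, we would have $\langle(\xi_n-ta_n)-\xi_{n+1},G(\xi_n-ta_n)-x_{n+1}\rangle=0$. By (3), this gives $G(\xi_n-ta_n)=x_{n+1}$, contrary to (19). Hence $t_n$ is the unique maximizer, and $x_{n+1}^*=\xi_{n+1}$.

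By induction, all iterates have norm at least $1$. For $\delta>0$ the run stops, because $\|r_n\|\le1.1\gamma_n+\delta$. □

The data space matters in this example, as the next result shows.

**Proposition 6.1.** *Assume (A2). Let $\mathcal Y$ be a Hilbert space, and let $P$ be $s$-convex and bounded on bounded sets. Then the conclusions of theorem 6.1(i) hold with $\bar\mu\equiv\infty$.*

**Proof.** The functional $P^*$ grows superlinearly and $\phi_n^*\ne0$. So a maximizer $t_n$ exists, and $F_n'(t_n)=0$. The first inequality in (17) holds with $C_1=C_0$. It remains to prove $(\ast)$.

The iterates $x_n$ are bounded uniformly in $n$ and $\delta$. Hence so are their subgradients, say $\|x_n^*\|\le B_1$. From $F_n'(t_n)=0$ we obtain

$$F_n(t_n)=D(x_{n+1},x_n^*)\ge\kappa\|x_{n+1}-x_n\|^s,$$

$$t_n\rho_n=\langle x_n^*-x_{n+1}^*,x_n-x_{n+1}\rangle\le2B_1\|x_n-x_{n+1}\|.$$

With (5), this gives $\sum_n(t_n\|r_n\|)^s\le M^s$ for some $M$ independent of $\delta$.

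Fix $\varepsilon>0$. By corollary 5.1, there is $\nu\in\mathcal Y$ with $D(x^\dagger,x_0^*+A^\star\nu)\le\varepsilon$. Write

$$x_n^*=x_0^*+A^\star(\nu+w_n),\qquad w_0=-\nu,\qquad w_{n+1}=w_n-t_nr_n/\|r_n\|.$$

As long as $\Delta_n\ge2\varepsilon$, convexity of $D(x^\dagger,\cdot)$ yields

$$\langle w_n,Ax_n-y\rangle\ge\Delta_n-\varepsilon\ge\varepsilon. \tag{20}$$

If also $\delta\|w_n\|\le\varepsilon/2$, then $\langle w_n,r_n\rangle\ge\varepsilon/2$. There are two cases.

- If $t_n\|r_n\|\le\varepsilon$, expanding the square gives $\|w_{n+1}\|\le\|w_n\|$.
- Otherwise $t_n\le M/\|r_n\|\le2M\|w_n\|/\varepsilon$. This case occurs at most $(M/\varepsilon)^s$ times.

Put $W:=(1+2M/\varepsilon)^{(M/\varepsilon)^s}(1+\|\nu\|)$, and let $\delta W\le\varepsilon/2$. By induction, $\|w_n\|\le W$ as long as $\Delta_n\ge2\varepsilon$. Now (20) gives $(\ast)$ with $\varepsilon'=\varepsilon/W$. □

## 7. Applications

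To handle $L^1$- and TV-penalties, [6] adds a quadratic term with a fixed weight. The limit then minimizes the modified functional. For finite-dimensional $\ell^1$-problems, a sufficiently small weight is known to be harmless [26]. Estimate (12) allows us to remove the term asymptotically in a general setting.

**Theorem 7.1.** *Let $\mathcal X$ be as in example 3.2, for instance a Hilbert space, and let $\mathcal Y$ be arbitrary. Let $P_0:\mathcal X\to[0,+\infty]$ be convex and lower semicontinuous. Assume that all sets $\{x:P_0(x)+\|Ax\|\le b\}$ are bounded and that (1) has a solution in $\operatorname{dom}P_0$.*

*Take arbitrary positive sequences $\delta_k\to0$ and $\beta_k\to\infty$. Let $z_k$ be the final iterate of algorithm 4.1 with data $y^{\delta_k}$, penalty*

$$P=P_0+\frac1{2\beta_k}\|\cdot\|^2,$$

*starting point $x_0^*=0$, and fixed $\tau$ and $\theta$. Then $P_0(z_k)\to\min\{P_0(x):Ax=y\}$. Moreover, every subsequence of $(z_k)$ has a further subsequence converging weakly to a $P_0$-minimal solution of (1).*

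**Proof.** Lemma 2.1 applies to $P_0$. Let $z$ be a $P_0$-minimal solution, and put

$$\sigma_k:=\frac{\|z\|^2}{2\beta_k},\qquad d^0(R):=P_0(z)-\inf_x\{P_0(x)+R\|Ax-y\|\}.$$

The $k$th penalty satisfies (A1) by example 3.2. For this penalty, $Q=P-\min P$. Hence $Q(z)\le P_0(z)+\sigma_k$ and $d_z(R)\le d^0(R)+\sigma_k$. The constant in (12) is the same for all $k$, so

$$\limsup_kP_0(z_k)\le P_0(z)+\frac{4(\tau+1)}c\,d^0(R)\qquad\text{for all }R>0.$$

By lemma 2.1(ii), $d^0(R)\to0$ as $R\to\infty$. Lemma 2.1(i) completes the proof. □

No source condition and no relation between $\beta_k$ and $\delta_k$ are needed. The function $h$ may depend on $k$. In a Hilbert space $\mathcal X$, the theorem therefore covers the original step size of [6, algorithm 4.1], for which $\theta=1/2$ regardless of $\beta_k$.

### 7.1. Sparse reconstruction

Take $\mathcal X=\ell^2$ and $P_0=\|\cdot\|_{\ell^1}$, and suppose that (1) has a solution in $\ell^1$. Then $G$ is a scaled soft-thresholding operator, and the boundedness hypothesis holds for every $A$. Coordinatewise convergence together with convergence of the $\ell^1$-norms implies convergence in $\ell^1$. Hence the $\ell^1$-distance from $z_k$ to the set of $\ell^1$-minimal solutions tends to zero.

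### 7.2. TV regularization

Let $\Omega\subset\mathbb R^d$, $d\le2$, be a bounded Lipschitz domain. Take $\mathcal X=L^2(\Omega)$ and $P_0=TV$. Assume that $A1\ne0$ and that (1) has a solution in $BV(\Omega)$. The boundedness hypothesis follows from the Poincaré–Sobolev inequality (compare [1]), and $BV(\Omega)$ embeds compactly into $L^1(\Omega)$. Thus every subsequence of $(z_k)$ has a further subsequence that converges in $L^1(\Omega)$, with convergent total variations, to a $TV$-minimal solution.

### 7.3. Entropy regularization

For a bounded domain $\Omega$, let $\mathcal X=L^1(\Omega)$ and

$$P(x)=\int_\Omega(x\log x-x+1)\quad\text{for }x\ge0,\qquad P(x)=+\infty\quad\text{otherwise}.$$

This functional grows too slowly to be $s$-convex for any $s$. However, $G(x^*)=e^{x^*}$ is continuous from $L^\infty(\Omega)$ to $L^1(\Omega)$. Furthermore, $P$ is strictly convex and has the Kadec property [5]. By theorem 5.2(iii), the iteration $x_{n+1}=x_ne^{-t_nA^\star\ell_n}$ with backtracking is an $L^1$-convergent regularization method whenever (1) has a solution of finite entropy. The data space is arbitrary, and the total mass of the solution need not be known.

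## 8. Summary

The iteration of Boţ and Hein regularizes without any uniform convexity of the penalty. Continuity of $(\partial P)^{-1}$ suffices, and for finite penalties on reflexive spaces it characterizes norm convergence in the sense of section 5. Because the constant in the error estimate is independent of the penalty, pure $\ell^1$- and TV-minimal solutions can be approximated as well. For exact line search with $s$-convex penalties, (16) is the precise condition on a monotone step-size bound when all data spaces are admitted.

Two matters are not settled here. Under (A1) alone, we prove that the stopping index is finite but give no bound for it. We also do not determine the exact step-size threshold for individual smooth data spaces beyond the case in proposition 6.1.
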